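# The Oracle Property in Empirical Likelihood Moment Selection: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

Song (2014) states that a penalized empirical likelihood estimator, based on i.i.d. data and a fixed number of moment conditions, selects the valid conditions consistently and attains the oracle variance. We give a short proof from two bounds on the likelihood and one use of the Lagrange multiplier rule. We work under Song's assumptions, taking the curvature condition on the penalty to be locally uniform, as the original proof does. The conclusion holds for the minimizer over a shrinking ball about the true parameter, and for the global minimizer whenever it is root-$n$ consistent. We prove this consistency for bounded moment functions, for the bridge and adaptive Lasso penalties, and for SCAD with a tuning parameter that decreases fast enough. A restriction is needed: we show by example that the original statement is false for the global SCAD estimator.

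## 1. Introduction

Many statistical models specify only that certain functions of the data have mean zero. Their parameters can be estimated by the generalized method of moments (GMM) of Hansen [1] or by empirical likelihood (EL); see Owen [2], Qin and Lawless [3], and Newey and Smith [4]. Often one group of conditions, set-1, is trusted and identifies the parameter, while a second group, set-2, is in doubt. Valid members of set-2 can improve precision, but invalid ones can destroy consistency.

Liao [5] gave each doubtful condition a slack parameter and penalized the slacks in the GMM criterion. Song [6] carried this construction over to EL. The main result there, Theorem 8, is the oracle property: the valid conditions are selected with probability approaching one (w.p.a.1), and the estimator has the same limit law as if they were known. Leng and Tang [7] proved an oracle property for EL with a penalty on the structural parameter. Chang, Shi, and Zhang [8] treat many doubtful moments, for a local minimizer of a criterion that also penalizes the multipliers.

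The argument in [6] replaces EL by a quadratic form and then follows the GMM theory, using stochastic equicontinuity, an argmin theorem, and a partitioned inverse. We need none of these steps. We keep the EL weights as variables and differentiate with respect to them and the parameters together. This shows that *the multiplier of a condition with nonzero slack equals the slope of the penalty at that slack*. Both halves of the theorem follow:

- The multipliers are $O_p(n^{-1/2})$ and the penalty is steeper than this near zero, so valid conditions have zero slack.
- The penalty is nearly flat at a nonzero slack, so invalid conditions have negligible multipliers and drop out of the equations.

The ingredients have clear antecedents. Bounding EL from below with a trial multiplier is the device of Newey and Smith [4]. The trial weights and the bound on the multiplier are in Owen [2], and the unpenalized first-order conditions are those of Qin and Lawless [3]. Obtaining exact zeros from a steep penalty is due to Fan and Li [9]. Our contribution is the short route through these ideas, together with a correction.

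The correction is that Theorem 8 of [6] cannot be proved exactly as printed. For unbounded moment functions, imposing a false condition may cost only $o_p(n)$ in log likelihood, as Ghosh and Chaudhuri [10] showed; see also Schennach [11]. A slowly vanishing SCAD penalty can exceed this cost, and the global minimizer then accepts the false condition. The proof in [6] misses this because its display (A.21) uses the quadratic approximation before the estimator is known to be near the truth. Our proof covers every case in which the estimator has the root-$n$ rate asserted in [6], and we give explicit conditions for that rate.

Section 2 defines the estimators and Section 3 states the theorems. Section 4 specializes them to the usual penalties, and Section 5 gives two counterexamples. The theorems are proved in the appendix.

## 2. Methodology

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$, and let $\theta\in\Theta\subset\mathbb R^p$. The $q$ functions of set-1 satisfy $Eg_q(Z,\theta_0)=0$. For the $k$ functions of set-2, put $\beta_0=Eg_k(Z,\theta_0)$, so that
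$$\mathcal S=\{j:\beta_{0,j}\ne0\}$$
indexes the invalid conditions. The dimensions $p,q,k$ are fixed. For $\alpha=(\theta,\beta)\in\Theta\times\mathcal B$, write
$$g=\begin{pmatrix}g_q\\ g_k\end{pmatrix},\qquad \rho(z,\alpha)=\begin{pmatrix}g_q(z,\theta)\\ g_k(z,\theta)-\beta\end{pmatrix},\qquad m(\alpha)=E\rho(Z,\alpha).$$
Then $m(\alpha_0)=0$ at $\alpha_0=(\theta_0,\beta_0)$. A bar denotes a sample mean.

The negative log EL ratio is
$$\ell_n(\alpha)=\min\Big\{-\sum_i\log(nw_i):\ w_i>0,\ \sum_iw_i=1,\ \sum_iw_i\rho(Z_i,\alpha)=0\Big\}.\tag{1}$$
It is nonnegative, and it is $+\infty$ if no weights are feasible. Otherwise the minimum is attained, since the objective diverges at the boundary of the simplex. Formula (1) is the primal form of the expression $\sum_i\log\{1+\lambda^T\rho(Z_i,\alpha)\}$ used in [6]. The penalized criterion is
$$Q_n(\alpha)=\ell_n(\alpha)+n\sum_{j=1}^kP_j(\beta_j).\tag{2}$$
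Each $P_j$ depends on a tuning parameter $\tau_n$ and may depend on the data. Three choices are standard:

- the bridge penalty $\tau_n|b|^\gamma$, with $0<\gamma<1$;
- the adaptive Lasso penalty $\tau_n\hat\omega_j|b|$, with data-dependent weights $\hat\omega_j$;
- the SCAD penalty [9], which equals $\tau_n|b|$ for $|b|\le\tau_n$ and $(a+1)\tau_n^2/2$ for $|b|\ge a\tau_n$, where $a>2$.

All three are concave nondecreasing functions of $|b|$.

A *global estimator* minimizes $Q_n$ over $\Theta\times\mathcal B$. A *local estimator* minimizes it over the ball $\|\alpha-\alpha_0\|\le n^{-1/\kappa}$, with $\kappa$ as in Assumption 1. For $\kappa=3$ this is the ball of Qin and Lawless [3]. We write $\hat\alpha=(\hat\theta,\hat\beta)$ for either estimator and put $\hat{\mathcal S}=\{j:\hat\beta_j\ne0\}$. As in [6], we take for granted that a measurable minimizer exists w.p.a.1 and that $\alpha_0$ is interior to $\Theta\times\mathcal B$.

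## 3. Asymptotic Theory

We list only the conditions that the proof uses.

**Assumption 1.**

(i) $V=E[\rho(Z,\alpha_0)\rho(Z,\alpha_0)^T]$ is positive definite.

(ii) In a neighborhood of $\theta_0$, $g(z,\cdot)$ is continuously differentiable and $\|\partial g/\partial\theta^T\|\le H(z)$, where $EH(Z)<\infty$. The first $q$ rows of $\Gamma=E[\partial g(Z,\theta_0)/\partial\theta^T]$ have rank $p$.

(iii) The envelope $F(z)=1+\sup_\alpha\|\rho(z,\alpha)\|$ satisfies $EF(Z)^\kappa<\infty$ for some $\kappa>2$.

(iv) $\inf_{\|\theta-\theta_0\|\ge\varepsilon}\|Eg_q(Z,\theta)\|>0$ for every $\varepsilon>0$.

(v) $\nu_n=\sup_\alpha\|\bar\rho(\alpha)-m(\alpha)\|=O_p(n^{-1/2})$.

These follow from Assumptions 1, 2(i), 2(iii), 3(i), and 3(iii) of [6], where $\kappa>10/3$ and second derivatives of $g$ are also required. The weight matrix of [6] does not enter (2), so we need no condition on it.

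**Assumption 2.** Each $P_j$ is nonnegative, with $P_j(0)=0$. The derivatives below exist w.p.a.1.

(i) For $j\in\mathcal S$, we have $P_j(\beta_{0,j})=o_p(1)$, $\sqrt n\,P_j'(\beta_{0,j})=o_p(1)$, and
$$\sup_{|b-\beta_{0,j}|\le\varepsilon_n}|P_j''(b)|=o_p(1)\quad\text{whenever }\varepsilon_n\to0.\tag{3}$$

(ii) For $j\notin\mathcal S$ and every nonzero random sequence $b_n=O_p(n^{-1/2})$, we have $\sqrt n\,|P_j'(b_n)|\to_p\infty$.

This restates what is needed from Assumptions 2(iv), 3(iv), and 5 of [6]. There, (3) is printed only at $b=\beta_{0,j}$, but it is used at nearby points in displays (A.30) and (A.51). Example 2 shows that the pointwise version is not enough.

The rate of convergence involves two quantities,
$$M_n=\max_{i\le n}F(Z_i),\qquad \pi_n=\sum_{j\in\mathcal S}P_j(\beta_{0,j}).$$
Since $n\Pr(F^\kappa>\varepsilon n)\to0$ for every $\varepsilon>0$, we have $1\le M_n=o_p(n^{1/\kappa})$. In particular, $M_n=o_p(\sqrt n)$.

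**Theorem 3.** *Under Assumptions 1 and 2, $\hat\alpha-\alpha_0=O_p(n^{-1/2})$ in each of the following cases:*

*(a) $\hat\alpha$ is a local estimator;*

*(b) $\hat\alpha$ is a global estimator and $M_n^2\pi_n=o_p(1)$;*

*(c) $\hat\alpha$ is a global estimator, each $P_j$ is a concave nondecreasing function of $|b|$, and $M_n\pi_n=o_p(1)$.*

A restriction similar to that in (b) appears in Proposition 3.1 of [8].

Let a subscript $e$ retain the coordinates of the valid conditions, namely all of set-1 and those $j\notin\mathcal S$ in set-2. Thus $\Gamma_e$ consists of the corresponding rows of $\Gamma$, and $V_e=E[g_e(Z,\theta_0)g_e(Z,\theta_0)^T]$ is a principal submatrix of $V$. By Assumption 1(i) and (ii), the oracle variance
$$\Sigma^*=(\Gamma_e^TV_e^{-1}\Gamma_e)^{-1}$$
is well defined.

**Theorem 4 (Oracle Property).** *Let Assumptions 1 and 2 hold. Let $\hat\alpha$ be a local or global estimator with $\hat\alpha-\alpha_0=O_p(n^{-1/2})$, as is the case in (a), (b), and (c) of Theorem 3. Then $\Pr(\hat{\mathcal S}=\mathcal S)\to1$, and*
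$$\sqrt n(\hat\theta-\theta_0)=-\Sigma^*\Gamma_e^TV_e^{-1}\sqrt n\,\bar g_e(\theta_0)+o_p(1)\ \to_d\ N(0,\Sigma^*).\tag{4}$$

This contains both conclusions of Theorem 8 of [6].

## 4. Choice of the Penalty and Tuning Parameter

For most of the penalties in [6], Theorem 3 adds no hypothesis.

**Corollary 5.** *Under Assumptions 1 and 2, the conclusions of Theorem 4 hold for the global estimator in each of the following cases:*

*(i) $F$ is bounded;*

*(ii) the penalty is the bridge or the adaptive Lasso;*

*(iii) the penalty is SCAD and $M_n\tau_n^2=o_p(1)$, which holds if $\tau_n=O(n^{-1/(2\kappa)})$.*

*Proof.* In (i), Theorem 3(b) applies because $\pi_n=o_p(1)$. In (ii), $P_j(\beta_{0,j})$ is a constant multiple of $|P_j'(\beta_{0,j})|$, so $\pi_n=o_p(n^{-1/2})$. In (iii), $\pi_n\le k(a+1)\tau_n^2/2$. Theorem 3(c) applies in both of these cases. ∎

SCAD satisfies Assumption 2 when $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$. Hence $\tau_n=n^{-1/4}$ works for every model satisfying Assumption 1.

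## 5. Examples

In both examples $p=q=k=1$, $\Theta=[-1,1]$, $\mathcal B=[-2,2]$, and $X$ is uniform on $[-1,1]$. We take $g_q=X-\theta$ and $g_k=Y-\theta$ with $EY=1$. Thus $\alpha_0=(0,1)$, and the condition in set-2 is invalid.

**Example 1 (the global SCAD estimator can fail).** Let $Y=X+U$, where $U-1$ is independent of $X$ and has Student's $t$ distribution with five degrees of freedom. Use SCAD with $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$. Our assumptions and those of [6] hold, with $\kappa=4$ and weight matrix $V^{-1}$. Both $M_n$ and
$$L_n=\min\{\max_iU_i,\ -\min_iU_i\}$$
have exact order $n^{1/5}$ in probability.

The constraints in (1) say that $\theta=\sum w_iX_i$ and $\beta=\sum w_iU_i$. Take any feasible point with $\beta\ne0$. W.p.a.1 there is an index $i$ such that $U_i$ has the opposite sign to $\beta$ and $|U_i|\ge L_n$. Multiply all weights by $1-\epsilon$ and add $\epsilon$ to $w_i$, where $\epsilon=|\beta|/(|\beta|+|U_i|)$. The new weights give $\beta=0$ and a value of $\theta$ in $\Theta$.

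The objective in (1) increases by at most
$$-n\log(1-\epsilon)=n\log(1+|\beta|/|U_i|)\le n|\beta|/L_n.$$
By concavity, for large $n$ the penalty term decreases by
$$nP_1(\beta)\ge n|\beta|P_1(2)/2=n|\beta|(a+1)\tau_n^2/4.$$
If $n^{1/10}\tau_n\to\infty$, then $L_n\tau_n^2\to_p\infty$ and the move strictly lowers the criterion. So w.p.a.1 every global minimizer has $\hat\beta=0$, and
$$\Pr(\hat{\mathcal S}=\mathcal S)\to0.$$
The choice $\tau_n=n^{-1/12}$ therefore contradicts Theorems 4 and 8 of [6]. If instead $n^{1/10}\tau_n\to0$, Corollary 5(iii) gives the oracle property. The condition $M_n\tau_n^2=o_p(1)$ thus has the right order in this model.

**Example 2 (uniformity in (3) is needed).** Let $Y-1$ be an independent copy of $X$, and take $P_1(b)=n^2b^2(b-1)^4$. Then $P_1(1)=P_1'(1)=P_1''(1)=0$, so the pointwise conditions printed in [6] hold.

Since $\pi_n=0$ and $F$ is bounded, inequality (A.3) below gives root-$n$ consistency of either estimator. Moreover $nP_1(\hat\beta)\le\ell_n(\alpha_0)=O_p(1)$, so $\hat\beta-1=O_p(n^{-3/4})$. Relations (A.8) below do not use (3). With $V=I/3$ and $\Gamma=-(1,1)^T$, they give
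$$\hat\theta=(\bar X+\bar Y-1)/2+o_p(n^{-1/2}).$$
The asymptotic variance is $1/6$, whereas $\Sigma^*=1/3$.

## Appendix

**Proofs.** Put $d(\alpha)=\min\{1,\|\alpha-\alpha_0\|\}$. Relations between random quantities are asserted w.p.a.1. We use the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

**Lemma 6.** *Under Assumption 1, $\ell_n(\alpha_0)=O_p(1)$. Moreover, there is a constant $c>0$ such that, w.p.a.1,*
$$\frac{\ell_n(\alpha)}n\ge\frac{c\,d(\alpha)^2}{1+M_nd(\alpha)}-\nu_n^2\qquad\text{for all }\alpha.\tag{A.1}$$

*Proof.* For the first claim, let $\rho_i=\rho(Z_i,\alpha_0)$. Their mean is $\bar\rho=O_p(n^{-1/2})$, and their covariance matrix is $C_n=n^{-1}\sum(\rho_i-\bar\rho)(\rho_i-\bar\rho)^T\to_pV$. Set $x_i=-(\rho_i-\bar\rho)^TC_n^{-1}\bar\rho$. Then
$$\sum x_i=0,\qquad n^{-1}\sum x_i\rho_i=-\bar\rho,\qquad \max|x_i|=O_p(M_n/\sqrt n)=o_p(1).$$
So the weights $(1+x_i)/n$ are feasible, and
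$$\ell_n(\alpha_0)\le\sum x_i^2=n\bar\rho^TC_n^{-1}\bar\rho=O_p(1).$$

For the second claim, we first note that
$$\|m(\alpha)\|\ge c_0\,d(\alpha)\quad\text{for all }\alpha\tag{A.2}$$
with some $c_0>0$. This holds near $\alpha_0$, because the derivative $(u,v)\mapsto\Gamma u-(0,v)$ of $m$ at $\alpha_0$ is injective by Assumption 1(ii). Outside any neighborhood of $\alpha_0$, $\|m\|$ is bounded away from zero: $m(\alpha)\to0$ forces $\theta\to\theta_0$ by Assumption 1(iv), and then $\beta\to\beta_0$.

Now fix $\alpha$ and write $\rho_i=\rho(Z_i,\alpha)$ and $d=d(\alpha)$. Let $\lambda$ point along $m(\alpha)$ and have length $t\le1/(2M_n)$. For any feasible weights, $\log u\le u-1$ gives
$$\sum\log\{nw_i(1+\lambda^T\rho_i)\}\le\sum\{nw_i(1+\lambda^T\rho_i)-1\}=0.$$
Therefore, with $K=EF^2+2$,
$$\frac{\ell_n(\alpha)}n\ge\frac1n\sum\log(1+\lambda^T\rho_i)\ge t(c_0d-\nu_n)-\frac{t^2}n\sum F(Z_i)^2\ge t(c_0d-Kt)-\nu_n^2.$$
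The last step uses $t\nu_n\le t^2+\nu_n^2$ and the event $n^{-1}\sum F(Z_i)^2\le EF^2+1$, which does not depend on $\alpha$. Take
$$t=\frac{\eta d}{1+M_nd},\qquad \eta=\min\Big\{\frac12,\frac{c_0}{2K}\Big\}.$$
Then $Kt\le c_0d/2$, and (A.1) follows with $c=c_0\eta/2$. ∎

**Proof of Theorem 3.** Put $d=d(\hat\alpha)$, $x=M_nd$, and
$$\Delta=\sum_{j\in\mathcal S}\{P_j(\beta_{0,j})-P_j(\hat\beta_j)\}.$$
Since $Q_n(\hat\alpha)\le Q_n(\alpha_0)$ and $P_j\ge0=P_j(0)$, Lemma 6 yields
$$\frac{c\,d^2}{1+x}\le\Delta+O_p(n^{-1}).\tag{A.3}$$

We claim that $x=o_p(1)$. In case (a) this is immediate from $d\le n^{-1/\kappa}$. In case (b), use $\Delta\le\pi_n$. In case (c), concavity gives $P_j(b)\ge P_j(\beta_{0,j})\min\{1,|b|/|\beta_{0,j}|\}$, so $\Delta\le C\pi_nd$ for a constant $C$. In both (b) and (c), it follows that $M_n^2\Delta\le o_p(1)(1+x)$. Multiplying (A.3) by $M_n^2/(1+x)$ gives $\{x/(1+x)\}^2=o_p(1)$, which proves the claim.

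In particular $d=o_p(1)$. By Assumption 2(i) and the mean value theorem,
$$\sup_{|b-\beta_{0,j}|\le d}|P_j'(b)|=o_p(n^{-1/2}+d),\qquad j\in\mathcal S.\tag{A.4}$$
So $\Delta=o_p(n^{-1/2}d+d^2)$, and (A.3) becomes
$$\{c+o_p(1)\}\,nd^2\le o_p(1)\sqrt n\,d+O_p(1).$$
Hence $\sqrt n\,d=O_p(1)$. ∎

**Proof of Theorem 4.** Write $\rho_i=\rho(Z_i,\hat\alpha)$, $\bar\rho=\bar\rho(\hat\alpha)$, and $D_i=\partial g(Z_i,\hat\theta)/\partial\theta^T$.

Both $f=\rho\rho^T$ and $f=\partial g/\partial\theta^T$ are continuous and dominated near $\alpha_0$. By dominated convergence,
$$E\sup_{\|\alpha-\alpha_0\|\le\varepsilon}\|f(Z,\alpha)-f(Z,\alpha_0)\|\to0\quad\text{as }\varepsilon\to0.$$
The law of large numbers and the mean value theorem therefore give
$$\begin{gathered}V_n:=n^{-1}\sum\rho_i\rho_i^T\to_pV,\qquad n^{-1}\sum D_i\to_p\Gamma,\\ \bar g(\hat\theta)=\bar g(\theta_0)+\Gamma(\hat\theta-\theta_0)+o_p(n^{-1/2}).\end{gathered}\tag{A.5}$$
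In particular $\bar\rho=O_p(n^{-1/2})$.

*Step 1: the multiplier rule.* The point $\hat\alpha$ is interior to the set over which $Q_n$ is minimized, and $\ell_n(\hat\alpha)<\infty$. Let $w$ attain (1) at $\hat\alpha$. Then $(w,\hat\alpha)$ jointly minimizes
$$-n^{-1}\sum_i\log(nw_i)+\sum_jP_j(\beta_j)$$
subject to the constraints in (1). Hold the zero coordinates of $\hat\beta$ fixed. By Assumption 2, the objective is differentiable at this point in the remaining variables.

The constraints are continuously differentiable, and their Jacobian in $w$ has full row rank. Indeed, if $v_0+v^T\rho_i=0$ for all $i$, averaging with the weights $w_i$ gives $v_0=0$, and then $v=0$ because $V_n$ is nonsingular.

The Lagrange rule thus applies, with multipliers $\mu$ for $\sum w_i=1$ and $\lambda$ for $\sum w_i\rho_i=0$. Differentiation in $w_i$ gives $1/(nw_i)=\mu+\lambda^T\rho_i$, and averaging with the weights $w_i$ shows that $\mu=1$. Differentiating also in $\theta$ and $\beta_j$, we obtain
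$$nw_i=\frac1{1+\lambda^T\rho_i},\qquad \Big(\sum w_iD_i\Big)^T\lambda=0,\qquad \lambda_{q+j}=P_j'(\hat\beta_j)\quad(j\in\hat{\mathcal S}).\tag{A.6}$$

*Step 2: the size of $\lambda$.* Multiply $1/n=w_i(1+\rho_i^T\lambda)$ by $\rho_i$ and sum to get
$$\bar\rho=\Big(\sum w_i\rho_i\rho_i^T\Big)\lambda.\tag{A.7}$$
Let $\sigma>0$ be half the smallest eigenvalue of $V$. Since $nw_i\ge1/(1+M_n\|\lambda\|)$, (A.5) and (A.7) imply
$$\frac{\sigma\|\lambda\|^2}{1+M_n\|\lambda\|}\le\lambda^T\bar\rho\le\|\lambda\|\,\|\bar\rho\|,\qquad\text{so}\qquad(\sigma-M_n\|\bar\rho\|)\|\lambda\|\le\|\bar\rho\|.$$
As $M_n\|\bar\rho\|=o_p(1)$, we get $\lambda=O_p(n^{-1/2})$, and hence $\max_i|nw_i-1|=o_p(1)$. The weighted averages in (A.6) and (A.7) therefore have the same limits as the unweighted ones in (A.5). Consequently
$$\bar\rho=V\lambda+o_p(n^{-1/2}),\qquad \Gamma^T\lambda=o_p(n^{-1/2}).\tag{A.8}$$

*Step 3: selection.* Consistency gives $\mathcal S\subset\hat{\mathcal S}$. For $j\notin\mathcal S$, let $b_n=\hat\beta_j$ if this is nonzero, and let $b_n=n^{-1/2}$ otherwise. Assumption 2(ii) gives $\sqrt n\,|P_j'(b_n)|\to_p\infty$. On the event $\hat\beta_j\ne0$, however, (A.6) says that this quantity equals $\sqrt n\,|\lambda_{q+j}|=O_p(1)$. That event must have probability tending to zero, so $\Pr(\hat{\mathcal S}=\mathcal S)\to1$.

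*Step 4: efficiency.* For $j\in\mathcal S$, (A.6) and (A.4) give $\lambda_{q+j}=o_p(n^{-1/2})$. Here (A.4) applies because it uses only Assumption 2(i) and consistency. These coordinates of $\lambda$ can thus be deleted from (A.8). By Step 3, the valid rows of $\bar\rho$ equal $\bar g_e(\hat\theta)$. Hence
$$\bar g_e(\hat\theta)=V_e\lambda_e+o_p(n^{-1/2}),\qquad \Gamma_e^T\lambda_e=o_p(n^{-1/2}).$$
Eliminating $\lambda_e$ leaves $\Gamma_e^TV_e^{-1}\bar g_e(\hat\theta)=o_p(n^{-1/2})$. Substituting the last relation of (A.5) gives the expansion in (4). Finally, $\sqrt n\,\bar g_e(\theta_0)\to_dN(0,V_e)$ by the central limit theorem, and $\Sigma^*\Gamma_e^TV_e^{-1}\Gamma_e\Sigma^*=\Sigma^*$. ∎
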